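\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\setcitestyle{citesep={,},aysep={}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ei}{\mathbb{E}^{\iota}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{\bfseries Consumption Inertia and Relative Concerns:\\
Mean Field Equilibrium beyond Weak Interaction}
\author{Claude}
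\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
In the mean field game of Jeon (2026), households value consumption relative
to a geometric population average and are loss averse over changes in this
relative standard. The general existence theorem for this game requires weak
relative concerns and a discrete distribution of preferences. We allow any
compactly supported distribution of preference and market parameters for
which the frictionless plans have finite cost. Wealth and inherited
standards need only have integrable logarithms. For relative concerns of any
strength below one, we prove that an equilibrium exists in three cases: all
risk is private; all households trade one common risk and share one relative
concern; or relative concerns and effective prices of risk are positive and
loss aversion is small enough. Weak interaction also remains sufficient for
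these distributions. In every other case we obtain an equilibrium in which
the benchmark may depend on an additional public signal. The main step is a
bound on the distance to the frictionless equilibrium that does not use a
contraction. We also show that weak interaction does not give uniqueness:
for every relative concern in $(0,1)$, some economy with two types has at
least two equilibria.

\section{Introduction}\label{sec:intro}

Since \citet{Duesenberry}, economists have measured a household's standard
of living against two yardsticks, the spending of its neighbors and its own
past. \citet{Jeon} combines them in a mean field game. Felicity depends on
consumption divided by a power $\theta$ of the population's geometric
average, the benchmark, and changes in felicity are penalized as in the
intertemporal loss aversion model of \citet{CJK}. Households therefore
revise their relative standards only occasionally, and each revision moves
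the benchmark of everyone else.

The main existence result for this game \citep[Theorem 5]{Jeon} covers
finitely many types with arbitrary wealth and inherited standards. With
$\gamma$ denoting curvature, it assumes the weak interaction condition
\begin{equation}\label{eq:weak}
 \E\big[\theta(1+1/\gamma)\big]<1 .
\end{equation}
For logarithmic utility and a common concern this means $\theta<1/2$, which
is half of the range that the model admits. The condition makes the best
response map a contraction, and the resulting bound on the benchmark
diverges as the left side of \eqref{eq:weak} approaches one. The existence
theorem in the revised version of that paper has the same hypothesis
\citep[Theorem 4]{CJ}. \citet[Section 4.2]{Jeon} asks three questions:
whether equilibria exist without \eqref{eq:weak}, whether they exist for
continuous distributions of preferences, and whether \eqref{eq:weak} implies
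uniqueness.

Theorem~\ref{thm:main} addresses the first two. It allows any compactly
supported distribution of parameters for which frictionless consumption has
finite cost. Without any restriction on the strength of interaction, it
gives an equilibrium whose benchmark and consumption plans stay within a
constant factor of their frictionless counterparts at all dates. In general
this equilibrium is weak, meaning that households may coordinate on a public
signal in addition to the common shock. We prove that no signal is needed in
four cases. The first is purely private risk. The second is purely common
risk with a common market and a common concern. The third allows both risks
and full heterogeneity, with positive concerns, positive effective prices of
risk, and sufficiently small loss aversion. None of these three uses
\eqref{eq:weak}. The fourth case is \eqref{eq:weak} itself, so the theorem
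contains the earlier existence statement and extends it to continuous
distributions. Outside these cases we do not know whether the signal can be
removed.

Theorem~\ref{thm:multiple} answers the third question in the negative. For
every $\theta\in(0,1)$, however small, there is an economy with two types
and common risk that has two equilibria with different benchmarks.

The following observation replaces the contraction. Each household has a
reservation level of the benchmark and raises its standard only when the
benchmark is below that level. The revision lowers the reservation level and
raises the benchmark, and cuts act in the opposite way. Revisions thus
resemble exchanges of heat between many bodies and one bath. Bodies of
finite total heat capacity can close only part of the gap between the bath
and the hottest body. Hence the household with the highest reservation level
cannot expect the benchmark to catch up, and it will not wait unless the gap
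is already bounded. Lemma~\ref{lem:bound} makes this argument precise in the
presence of both kinds of risk.

\subsection{Related Literature}

Preferences over relative consumption go back to \citet{Abel} and
\citet{Gali}, and \citet{LS} solve a frictionless mean field game of
consumption and investment. From \citet{Jeon} we take the model, the
individual optimality conditions, the trend of the benchmark, and the linear
change of variables for the budget multipliers. That paper extends its
existence theorem, still under \eqref{eq:weak}, to countably many parameter
types and to continuous initial data with finitely many parameter types. It
dispenses with \eqref{eq:weak} in special configurations: synchronized or
stationary initial data, a single type that cares about the benchmark, and
populations without loss aversion.

Existence for mean field games of singular control has been obtained through
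relaxed controls \citep{FH}, submodularity \citep{DFFN}, a mean field
version of the Bank--El Karoui representation \citep{HTZ}, and a fixed point
argument for a potential game \citep{ACF}. \citet{KPZ} construct a
competitive equilibrium with heterogeneous producers, a common shock, and
irreversible investment. Here the controls move in both directions, relative
standards are strategic substitutes, and budgets must bind on an infinite
horizon. The last feature is the reason we need a bound that is uniform in
time.

We follow \citet{CDL} in discretizing the common noise, passing to a weak
limit, and returning to the Brownian filtration by the argument of
\citet{YW}; see also \citet{Kurtz}. Our uniqueness proof under common risk
is a monotonicity argument in the spirit of \citet{LL}. The convex test
functions in Lemma~\ref{lem:bound} are those of majorization theory
\citep{HLP}. \citet{Jeon} uses a quadratic function of the same kind to
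bound total revisions in a numerical scheme, and \citet{HH} study how far
successive averaging can raise the level in one vessel. The new ingredient
is to combine such a limit with the household's option to revise, which
bounds the equilibrium at every date.

Section~\ref{sec:model} states the model and the results,
Section~\ref{sec:implications} interprets them, and
Section~\ref{sec:discussion} describes their limits. Appendix~\ref{app}
proves the two theorems.

\section{Model and Equilibrium}\label{sec:model}

\subsection{Market, Preferences, and Equilibrium}

The type of a household is
$\iota=(\gamma,\delta,\alpha,\beta,\theta,\kappa_a,\kappa_p,X,h_{0-})$. Its
first seven coordinates, the \emph{parameters}, satisfy
\[
 \gamma,\delta>0,\qquad \beta\ge0,\qquad -\beta<\alpha<1/\delta,\qquad
 0\le\theta<1,\qquad \kappa_a,\kappa_p\ge0 .
\]
The last two are its wealth $X>0$ and its inherited relative standard
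$h_{0-}>0$. Loss aversion is measured by
$L=(1+\delta\beta)/(1-\delta\alpha)>1$. We write $\Ei$ for expectation given
the type.

Let $B$ and $W$ be independent Brownian motions that represent common and
private risk. We drop either one if its Sharpe ratio, $\kappa_a$ or
$\kappa_p$, vanishes for all types. With interest rate $r>0$, state prices
are
\[
 \xi_t=e^{-\delta t+Z_t},\qquad Z_t=\nu t-\kappa_aB_t-\kappa_pW_t,\qquad
 \nu=\delta-r-\tfrac12(\kappa_a^2+\kappa_p^2).
\]
A \emph{public filtration} is a filtration $\mathbb G=(\G_t)$ in which $B$
is a Brownian motion and for which $\iota$, $W$, and $\G_\infty$ are
independent. The household observes the filtration $\mathbb F$ generated by
$\iota$, $W$, and $\mathbb G$. All filtrations are augmented to satisfy the
usual conditions.

A benchmark is a positive $\mathbb G$ adapted process $Y$, and the relative
consumption of a plan $c$ is $h=cY^{-\theta}$. Let $v=u(h)$, where
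$u(h)=h^{1-\gamma}/(1-\gamma)$, or $u=\log$ if $\gamma=1$. The household
maximizes
\begin{equation}\label{eq:problem}
 U(h)=\Ei\int_0^\infty e^{-\delta t}
 \big(v_t\,\dd t-\alpha\,\dd v_t^+-\beta\,\dd v_t^-\big)
 \quad\text{subject to}\quad
 \Ei\int_0^\infty\xi_tY_t^\theta h_t\,\dd t\le X .
\end{equation}
Here $\dd v^\pm$ are the positive and negative variations, including the
jump from $u(h_{0-})$ at time zero. A plan is admissible if $h$ is positive,
adapted, right continuous, and of locally finite variation, with
$\Ei\int e^{-\delta t}(|v_t|\dd t+|\dd v_t|)<\infty$.

\begin{definition}
A \emph{weak equilibrium} consists of a public filtration on some
probability space, a benchmark $Y$, and a solution $h$ of
\eqref{eq:problem} such that $c=hY^\theta$ satisfies
$\log Y_t=\E[\log c_t\,|\,\G_t]$ for all $t\ge0$. It is a \emph{mean field
equilibrium} if $\mathbb G$ is generated by $B$.
\end{definition}

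The second notion is that of \citet{Jeon}. In a weak equilibrium
$\mathbb G$ may carry a signal that does not enter preferences or returns.
The budget in \eqref{eq:problem} then treats claims on this signal as traded
at fair odds.

\subsection{Existence for Relative Concerns of Any Strength}

Put $\Theta_1=\E\theta$, $\Theta_2=\E[\theta/\gamma]$, $b=1-\Theta_1$,
$D=b+\Theta_2$, and $q=\Theta_2/b$, so that \eqref{eq:weak} reads $q<1$. With
$\upsilon=1-1/\gamma$ define
\begin{gather*}
 g=-\frac{\E[\nu/\gamma]}D,\qquad s=\frac{\E[\kappa_a/\gamma]}D,\qquad
 \hat Z_t=Z_t+\theta(gt+sB_t),\\
 \hat\kappa=\big((\kappa_a-\theta s)^2+\kappa_p^2\big)^{1/2},\qquad
 \hat K=\delta-\upsilon(\nu+\theta g)-\tfrac12\upsilon^2\hat\kappa^2 .
\end{gather*}
We call $\hat\kappa$ the effective price of risk. The number $\hat K$ is the
cost rate $\hat K(\gamma)$ of \citet{Jeon}, and
\begin{equation}\label{eq:rate}
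 \Ei e^{-\delta t+\upsilon\hat Z_t}=e^{-\hat Kt}.
\end{equation}

\begin{assumption}\label{as}
The law of the parameters has compact support in the domain above,
$\hat K>0$ on this support, and $\E[|\log X|+|\log h_{0-}|]<\infty$.
\end{assumption}

Without adjustment costs, the equilibrium benchmark and plans are
\[
 Y^F_t=\exp\big(\E\log(X\hat K)+gt+sB_t\big),\qquad
 c^F_t=X\hat Ke^{\upsilon\hat Z_t-Z_t}.
\]
Let $\bar L$ be the largest value of $L$ on the support.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item There is a weak equilibrium in which every budget binds and, almost
surely,
\begin{equation}\label{eq:tube}
 \big|\log(Y_t/Y^F_t)\big|+\big|\log(c_t/c^F_t)\big|\le R
 \qquad\text{for all }t\ge0 .
\end{equation}
The constant $R$ depends only on $r$ and the support of the parameters. If
$\theta>0$ on the support and $\bar L\le2$, one can take
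$R=C(\bar L-1)^{1/3}$ with $C$ independent of the adjustment costs.
\item There is a mean field equilibrium with the same properties in each of
the following cases:
\begin{enumerate}[label=(\alph*),nosep]
\item $\kappa_a=0$ for all types;
\item $\kappa_p=0$ for all types, and all types share $\kappa_a$ and
$\theta$;
\item $\theta>0$ and $\hat\kappa>0$ on the support, and $\bar L\le L_0$,
where $L_0>1$ depends only on $r$ and the law of
$(\gamma,\delta,\theta,\kappa_a,\kappa_p)$;
\item the weak interaction condition \eqref{eq:weak} holds.
\end{enumerate}
\end{enumerate}
\end{theorem}

In cases (a) and (b), curvature, discount rates, adjustment costs, wealth,
and inherited standards may all vary across households. For logarithmic
utility $\hat K=\delta$, so the cost condition holds automatically.

The bound \eqref{eq:tube} implies that the index
$e^{\delta t}\xi_tY_t^\theta h_t^\gamma$ of each type is bounded and bounded
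away from zero. For finitely many types, $\hat K>0$ is necessary for an
equilibrium with this property. Indeed, by \eqref{eq:agg} below,
expenditure in such an equilibrium is comparable to
$\int_0^\infty e^{-\hat Kt}\dd t$. Thus, with finitely many types, a weak
equilibrium with such indices exists if and only if $\hat K>0$ for every
type.

\subsection{Multiple Equilibria}

\begin{theorem}\label{thm:multiple}
For every $\theta\in(0,1)$ there is an economy with two equally likely types
that has at least two mean field equilibria with different benchmarks. Both
types have $\gamma=2$, concern $\theta$, the same $\kappa_a>0$, and
$\kappa_p=0$. Assumption~\ref{as} holds, $\hat\kappa>0$, and both equilibria
satisfy \eqref{eq:tube} for some $R$. If $\theta<2/3$, the economy satisfies
\eqref{eq:weak}.
\end{theorem}

The other primitives in this example vary with $\theta$. The theorem is
therefore compatible with the result of \citet{Jeon} that, for fixed other
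primitives, sufficiently small concerns give uniqueness in this class.

\subsection{Finite Populations}

In the game with $N$ households, the benchmark is the geometric mean of
their consumption, and a deviating household takes the consumption processes
of the others as given. \citet[Theorem 6]{Jeon} proves that, in a complete
market with common risk only, every mean field equilibrium whose type
weights are the empirical frequencies is a Nash equilibrium of this game.
Applying that result to Theorem~\ref{thm:main}(ii)(b) and to
Theorem~\ref{thm:multiple} gives the following.

\begin{corollary}
Let $N$ households share a concern $\theta\in[0,1)$ and a market with
$\kappa_a>0$ and $\kappa_p=0$. If $\hat K>0$ for each household at the
empirical type distribution, a Nash equilibrium exists for all positive
wealth levels and inherited standards. For every $\theta\in(0,1)$, some game
of this kind with two households has at least two Nash equilibria.
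\end{corollary}

\section{Economic Implications}\label{sec:implications}

\subsection{Benchmark Growth and Current Spending}

In the equilibria of Theorem~\ref{thm:main}, $\log Y_t/t\to g$ almost
surely, and $g$ does not involve adjustment costs or initial data. However
strong the interaction, delayed revisions do not accumulate into a different
trend. When concerns are positive, the largest gap between actual and
frictionless log spending is at most of order $(\bar L-1)^{1/3}$.
\citet{Jeon} obtains this order under \eqref{eq:weak}. For the equilibria
constructed here it persists when \eqref{eq:weak} fails.

\subsection{Inherited Standards and Multiplicity}

In the example behind Theorem~\ref{thm:multiple}, risk is small. A patient
type raises its standard steadily, while an impatient type keeps its
inherited standard until about a date $\tau$ and then cuts. Postponing the
cuts has a direct cost for the impatient type, of order $e^{-3\tau}$ in our
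units. It also raises the future benchmark, at a cost of order $e^{-2\tau}$
to the patient type, whose spending is concentrated later. The patient type
then spends less today. This lowers the current benchmark and makes the
inherited standard of the impatient type cheaper to maintain. For late
$\tau$ the indirect saving exceeds the direct cost, so the same wealth can
support both an early and a late start of the cuts.

\section{Discussion}\label{sec:discussion}

\subsection{Scope of the Results}

\emph{Public signals.} Outside cases (a) to (d) we prove only weak
existence. The remaining economies include those with strong interaction and
large loss aversion in which both risks are present, or in which risk is
common and concerns differ.

\emph{Uniqueness.} In cases (b) and (d), the proof shows that the budget
multipliers determine at most one solution with bounded log indices. The
multiplicity in Theorem~\ref{thm:multiple} arises from the budget equations.

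\emph{Constants.} Our bound $R$ is finite for every $q$ but very large, and
$L_0$ is correspondingly close to one. For finitely many types satisfying
\eqref{eq:weak}, the contraction of \citet{Jeon} gives an explicit radius
and a convergent iteration. Our construction gives no algorithm.

\subsection{Open Problems}

The main remaining question is whether a mean field equilibrium without a
public signal exists under Assumption~\ref{as} alone. We also do not know
whether the multipliers determine the benchmark under private risk when both
$q$ and $L$ are large.

\appendix
\section{Proofs of the Equilibrium Results}\label{app}

Write $y=\log Y$, $w=\log h$, $\ell=\log L$, and
$\av{\,\cdot\,}=\E[\,\cdot\,|\,\G_\infty]$. For $\F_t$ measurable variables
this population average equals the conditional expectation given $\G_t$.
Unless stated otherwise, $C$ denotes a finite constant, changing from line
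to line, that depends only on $r$ and on upper bounds for $\gamma$,
$1/\gamma$, $\delta$, $1/\delta$, $1/(1-\theta)$, $\kappa_a$, $\kappa_p$,
and $L$. Integrals without limits are over $[0,\infty)$.

We attach to the type an integrable log multiplier $\mu$ and let the pair
$(\iota,\mu)$ play the role of the type. Thus the pair is known at time
zero, it is independent of $W$ and $\G_\infty$, and $\Ei$ conditions on it.

\subsection{Optimality Conditions}

For a bounded progressively measurable process $x$, let $\Gamma$ be the
c\`adl\`ag version of
\[
 \Gamma_t=\E\Big[\int_t^\infty\delta e^{-\delta(t'-t)}e^{x_{t'}}\dd t'
 \,\Big|\,\F_t\Big].
\]
Then $\Gamma_t-\int_0^t\delta(\Gamma-e^x)\dd t'$ is a martingale. We say
that $x$ \emph{supports} an adapted c\`adl\`ag process $w$ of locally finite
variation, with $w_{0-}=\log h_{0-}$, if
\begin{equation}\label{eq:foc}
 1\le\Gamma\le L,\qquad(\Gamma-1)\,\dd w^+=0,\qquad(L-\Gamma)\,\dd w^-=0 .
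\end{equation}
These are the conditions of \citet{Jeon} in a different normalization. A
\emph{solution} is a pair $(y,w)$, with $y$ c\`adl\`ag and $\mathbb G$
adapted, such that
\begin{equation}\label{eq:system}
 x=\mu+Z+\theta y+\gamma w,\qquad by=\av w,
\end{equation}
where $x$ is bounded by a constant and supports $w$.

Averaging \eqref{eq:system} gives $Dy=\av{(x-\mu-Z)/\gamma}$. With
$\bar k=-\E[\mu/\gamma]/D$ and $\zeta=-\mu/\gamma+\upsilon\theta\bar k$ it
follows that
\begin{equation}\label{eq:agg}
 |y_t-\bar k-gt-sB_t|+|\gamma w_t+\mu+\theta\bar k+\hat Z_t|
 +|\log c_t-\zeta-\upsilon\hat Z_t+Z_t|\le C\|x\|_\infty .
\end{equation}
For any adapted right continuous $v$ with
$\Ei\int e^{-\delta t}|\dd v|<\infty$, Fubini's theorem and optional
projection give
\begin{equation}\label{eq:fubini}
 \Ei\int\delta e^{-\delta t}(1-e^{x_t})(v_t-v_{0-})\,\dd t
 =\Ei\int e^{-\delta t}(1-\Gamma_t)\,\dd v_t .
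\end{equation}

\begin{lemma}\label{lem:verify}
Under Assumption~\ref{as}, a solution whose budgets bind is a weak
equilibrium and satisfies \eqref{eq:tube} with $R=C\|x\|_\infty$. Its plan
depends on $(\iota,\mu)$ only through $\iota$.
\end{lemma}

\begin{proof}
Freeze $(\iota,\mu)$ and let $v=u(e^w)$. By \eqref{eq:agg} and
\eqref{eq:rate}, $v$ has an integrable supremum on bounded intervals and
$e^{-\delta t}\Ei|v_t|$ decays exponentially. Integration by parts and
\eqref{eq:foc} show that
\[
 e^{-\delta t}(1-\Gamma_t)(v_t-v_{0-})
 +\int_0^t\delta e^{-\delta t'}(1-e^{x})(v-v_{0-})\,\dd t'
 -(L-1)\int_{[0,t]}e^{-\delta t'}\dd v^-
\]
is a local martingale starting at zero. Localization gives
$\Ei\int e^{-\delta t}\dd v^-<\infty$. The same bound for
$\dd v^+=\dd v+\dd v^-$ follows by another integration by parts, so the plan
is admissible.

For any admissible $h'$ with $v'=u(h')$ we have
$U(h')=\alpha v_{0-}+\delta^{-1}(1-\delta\alpha)\tilde U(h')$, where
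\[
 \tilde U(h')=\Ei\Big[\int\delta e^{-\delta t}v'\,\dd t
 -(L-1)\int e^{-\delta t}\dd v'^-\Big].
\]
The right side of \eqref{eq:fubini} for $v'$ is at most
$(L-1)\Ei\int e^{-\delta t}\dd v'^-$, with equality for $v'=v$. If $h'$ is
affordable, concavity of $u$ therefore gives
\[
 \tilde U(h')-\tilde U(h)\le\Ei\int\delta e^{-\delta t}e^x(v'-v)\,\dd t
 \le\delta e^\mu\,\Ei\int\xi Y^\theta(h'-h)\,\dd t\le0 .
\]
The second inequality is strict unless $h'=h$. So $h$ is the unique optimum.
Since problem \eqref{eq:problem} does not involve $\mu$, the plan is the
same for almost all values of $\mu$ given $\iota$.

Consistency holds because $\av{\log c}=by+\Theta_1y=y$. The budget,
\eqref{eq:agg}, and \eqref{eq:rate} give
$|\zeta-\log(X\hat K)|\le C\|x\|_\infty$, which bounds $\log(c/c^F)$.
Averaging bounds $\log(Y/Y^F)$, since $\av{\log c^F}=\log Y^F$.
\end{proof}

\begin{lemma}\label{lem:compare}
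Let $x$ support $w$ and $x'$ support $w'$ in one filtration, with the same
$\delta$, $L$, and $w_{0-}$. Let $\phi=\varphi(f(w)-f(w'))$, where $\varphi$
and $f$ are nondecreasing $C^1$ functions and $\varphi(0)=0$. Suppose that,
given the type, $\phi$ has an integrable supremum on bounded intervals and
$\Ei\int e^{-\rho t}|\phi|\,\dd t<\infty$ for some $\rho>0$. Then
\[
 \Ei\int e^{-\rho t}\big[\delta(e^x-e^{x'})
 -(\delta-\rho)(\Gamma-\Gamma')\big]\phi\,\dd t\le0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:foc}, the measures $(\Gamma-\Gamma')\,\dd f(w)$ and
$(\Gamma'-\Gamma)\,\dd f(w')$ are nonpositive. The measure $\dd\phi$ has a
nonnegative density with respect to $\dd(f(w)-f(w'))$, so
$(\Gamma-\Gamma')\,\dd\phi\le0$. As $\phi_{0-}=0$, integration by parts
shows that $e^{-\rho t}(\Gamma_t-\Gamma'_t)\phi_t$ plus the stated integral
up to time $t$ is a local supermartingale with nonpositive initial value.
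Dominated convergence removes the localization. Finally let $t\to\infty$
along a sequence on which $e^{-\rho t}\Ei|\phi_t|\to0$.
\end{proof}

\subsection{A Uniform Bound on a Lattice}

A \emph{lattice economy} has finitely many types with parameters in the
support, and dates $t_k=k\Delta$ with $\Delta=2^{-n}$. The processes $B$ and
$W$ are replaced by independent symmetric random walks with steps
$\pm\sqrt\Delta$, stopped at time $n$. We put
$Z_k=\nu(t_k\wedge n)-\kappa_aB_k-\kappa_pW_k$. The public filtration is that
of $B$, and $\E_k$ is expectation given the type and both walks up to $t_k$.
Processes are constant on $[t_k,t_{k+1})$. Write
$\nabla w_k=w_k-w_{k-1}$, with $w_{-1}=\log h_{0-}$, and
$\pi_k=e^{-\delta t_k}(1-e^{-\delta\Delta})$. Set
\[
 \eta=(\bar L-1)^{1/3},\qquad
 \chi=\eta+\sup\frac{\eta^2}{\theta\eta+\ell},
\]
where the supremum is over the support, and assume $\sqrt\Delta\le\eta$. Note
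that $\ell\le\eta^3\le C\eta$.

\begin{lemma}\label{lem:bound}
Let adapted processes $x,y,w$ in a lattice economy satisfy the two equations
\eqref{eq:system}, and suppose that:
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item $x_k\le0$ whenever $\nabla w_k>0$, and $x_k\ge\ell$ whenever
$\nabla w_k<0$;
\item for all $j<m$, with $\tau=\min\{k>j:\nabla w_k>0\}\wedge m$,
\[
 \E_j\Big[\sum_{k=j}^{\tau-1}\pi_{k-j}(e^{x_k}-1)
 +(L-1)e^{-\delta(t_m-t_j)}\ind_{\tau=m}\Big]\ge0 .
\]
\end{enumerate}
Then $x\ge-C\chi$. The same holds with $-Z$ in place of $Z$.
\end{lemma}

\begin{proof}
The sign of $Z$ plays no role below. Fix a date and a public history up to
that date. Call this date $0$, and measure $y$, $B$, and $W$ from their
values there. We use \eqref{eq:system} only for increments. A
\emph{household} is one of the finitely many pairs of a type and a private
history up to this date. Choose $c_0\ge1/C$ with $1-e^{-\eta}\ge c_0\eta$.
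Let $T=t_m$ be the first lattice date not below
$2\eta^2/(c_0\inf\delta)$, so that $T\le C\eta^2$.

\emph{Step 1: revisions do not increase convex averages.} For a level
$a\in\R$ put
\[
 \varrho_k(a)=\theta(y_k-a)-x_k,\qquad
 V_k(a)=\av{\frac{\varrho_k(a)^+}{b\gamma}},\qquad
 \Phi_k(a)=(y_k-a)^++V_k(a).
\]
The function $V_k$ is convex and has Lipschitz constant $q$, and
$\nabla\varrho_k(a)=-\nabla Z_k-\gamma\nabla w_k$. We claim that there is a
public martingale $M(a)$, starting at zero and with steps at most
$C\sqrt\Delta$, such that
\begin{equation}\label{eq:lyap}
 \Phi_k(a)\le\Phi_j(a)+M_k(a)-M_j(a)+C\chi,\qquad0\le j\le k\le m .
\end{equation}
For $\rho>0$ let $F_\rho$ be the convex function with $F_\rho(0)=0$ and
$F_\rho'(z)=\min\{1,z^+/\rho\}$. Take $\rho=\theta\eta+\ell$, omit the
argument $a$, and set
\[
 \tilde\Phi_k=F_\eta(y_k-a)+\av{\frac{F_\rho(\varrho_k+\ell)}{b\gamma}}.
\]
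Then $|\tilde\Phi_k-\Phi_k|\le C\eta$. Split each step into the shock, which
subtracts $\nabla Z_k$ from $\varrho$, and the revision. By convexity and
$b\nabla y_k=\av{\nabla w_k}$, the revision changes $\tilde\Phi$ by at most
\[
 b^{-1}\av{\nabla w_k\big(F_\eta'(z)-F_\rho'(\varrho_k+\ell)\big)},
 \qquad z=y_k-a .
\]
If $\nabla w_k>0$, then (H1) gives
$F_\rho'(\varrho_k+\ell)\ge F_\rho'(\theta z+\ell)\ge F_\eta'(z)$. If
$\nabla w_k<0$, it gives
$F_\rho'(\varrho_k+\ell)\le F_\rho'(\theta z)\le F_\eta'(z)$. So the revision
does not increase $\tilde\Phi$. The shock changes $\tilde\Phi$ by at most
\[
 \av{\frac1{b\gamma}\Big(-F_\rho'(\varrho_{k-1}+\ell)\nabla Z_k
 +\frac{(\nabla Z_k)^2}{2\rho}\Big)}.
\]
The term linear in $\nabla W_k$ averages to zero. The term linear in
$\nabla B_k$ has a bounded, predictable, public coefficient and defines
$\nabla M_k(a)$. The rest is at most $C\Delta(1+\sup1/\rho)$. Summing over at
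most $C\eta^2/\Delta$ steps proves \eqref{eq:lyap}.

\emph{Step 2: the benchmark closes only part of the gap.} Suppose
$\varepsilon,N\ge0$ satisfy
\begin{equation}\label{eq:gap}
 x_0\ge-\varepsilon-\theta N\qquad\text{for every household.}
\end{equation}
Fix an integer $Q$ with $q\le Q\le C$, and put
\[
 \sigma=\frac1{2+2Q},\quad J=4Q+1,\quad\vartheta=\sigma^{2J+1},\quad
 d_i=N\sigma^i,\quad a_i=N-d_i .
\]
Let $M^*_k$ be the maximum of $|M_j(a)|$ over $j\le k$ and
$a\in\{a_1,\dots,a_{2J},N\}$. We claim that, for a constant $C_1$,
\begin{equation}\label{eq:gain}
 y_k\le(1-\vartheta)N+9E_k,\qquad E_k=2M^*_k+C_1(\varepsilon+\chi),\qquad
 k\le m .
\end{equation}
Fix $k$ and write $E=E_k$. By \eqref{eq:gap}, $\Phi_0(N)\le C\varepsilon$.
For $C_1$ large, all $j\le j'\le k$, and all the listed levels, we then have
\begin{equation}\label{eq:three}
 \Phi_{j'}(a)\le\Phi_j(a)+E,\qquad\Phi_j(N)\le E,\qquad
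 \nabla y_j\le Q(N-y_j)^++E\quad(j\ge1).
\end{equation}
The first two inequalities come from \eqref{eq:lyap}. For the third, if
$\nabla w_j>0$, then $\varrho_j(y_j)=-x_j\ge0$, and hence
\[
 \gamma\nabla w_j\le\varrho_{j-1}(y_j)-\nabla Z_j
 \le\varrho_{j-1}(N)^++\theta(N-y_j)^++C\eta .
\]
The last expression is nonnegative, so it bounds $\gamma\nabla w_j$ in all
cases. Divide by $b\gamma$, average, and bound $V_{j-1}(N)$ by
\eqref{eq:lyap}.

If $8E\ge\vartheta N$, then $y_k\le N+\Phi_k(N)\le N+E$ gives
\eqref{eq:gain}. Suppose instead that $8E<\vartheta N=d_{2J+1}$ and, for a
contradiction, that $y_k>(1-\vartheta)N$. For $0\le i\le2J$ let $k_i\le k$
be the first date at which $y\ge a_i$, so that $k_0=0$. For $i\ge1$ the third
inequality in \eqref{eq:three} gives
\[
 d_i<N-y_{k_i-1}\le(1+Q)(N-y_{k_i})^++d_i/2 .
\]
Hence $y_{k_i}<a_{i+1}$, which also holds for $i=0$. Now let $i\le2J-2$. The
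first inequality in \eqref{eq:three}, at level $a_{i+1}$ and between the
dates $k_i$ and $k_{i+2}$, gives
\[
 (1-\sigma)d_{i+1}+V_{k_{i+2}}(a_{i+1})\le V_{k_i}(a_{i+1})+E .
\]
Since $a_{i+3}=\sigma^2a_{i+1}+(1-\sigma^2)N$, convexity and the second
inequality give
\[
 V_{k_{i+2}}(a_{i+3})\le\sigma^2V_{k_{i+2}}(a_{i+1})+E .
\]
The nonnegative numbers $S_i=V_{k_i}(a_{i+1})/d_{i+1}$ therefore satisfy
\[
 S_{i+2}\le S_i-(1-\sigma)+\frac E{d_{i+1}}+\frac E{d_{i+3}}\le S_i-\frac14 .
\]
But $S_0\le(Qd_1+E)/d_1\le Q+1/8$, so $S_{2J}\le Q+1/8-J/4<0$. This
contradiction proves \eqref{eq:gain}.

\emph{Step 3: a household with a large gap does not wait.} Put
$N'=(1-\vartheta)N+9C_1(\varepsilon+\chi)$. We claim that there is a constant
$A\le C$, independent of $\varepsilon$ and $N$, such that
\begin{equation}\label{eq:wait}
 x_0>-A\eta-\theta N'\qquad\text{for every household.}
\end{equation}
Suppose a household violates this, condition on it, and take $\tau$ as in
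(H2) with $j=0$. For $k<\tau$ we have $w_k\le w_0$, so \eqref{eq:gain} yields
\[
 x_k\le-A\eta+Z_k-Z_0+18\theta M^*_k\le-\eta-A'\eta+H_k,\qquad
 H_k=\max_{j\le k}|\mathbf M_j| .
\]
Here $A'=A-C$, and $\mathbf M$ is a constant multiple of the vector formed
by $B$, $W$, and the $2J+1$ martingales $M(a)$. It is a martingale with
steps at most $C\sqrt\Delta$.

Let $\varsigma$ be the first date with $H_k\ge A'\eta$. On
$\{\varsigma\ge\tau\}$ we have $x_k\le-\eta$ for all $k<\tau$. On
$\{\varsigma<\tau\}$ we have $x_k\le-\eta+H'$ for all $k<\tau$, where
\[
 H'=C\sqrt\Delta+\max_{\varsigma\le j\le m}|\mathbf M_j-\mathbf M_\varsigma| .
\]
Since $T\le C\eta^2$, the maximal Azuma--Hoeffding inequality gives
$\E_\varsigma[e^{H'}-1]\le C\eta$. Optional stopping gives
\[
 \PP(\varsigma<\tau)\le
 \frac{\E_0|\mathbf M_{\varsigma\wedge\tau}|^2}{(A'\eta)^2}
 \le\frac{C\,\E_0t_\tau}{(A'\eta)^2}.
\]
The total weight $P=\sum_{k<\tau}\pi_k=1-e^{-\delta t_\tau}$ lies between
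$t_\tau/C$ and $C\eta^2$. The terminal term in (H2) is at most
$\eta^3P/(e^{\delta T}-1)\le c_0\eta P/2$. Thus (H2) implies
\[
 0\le-\tfrac12c_0\eta\,\E_0P+C\eta^3\,\PP(\varsigma<\tau)
 \le\eta\,\E_0t_\tau\Big(-\frac1C+\frac C{A'^2}\Big).
\]
As $\tau\ge1$, this is false for large $A$, which proves \eqref{eq:wait}.
For a household with $\theta=0$ the argument uses neither \eqref{eq:gap} nor
the martingales $M(a)$, and it gives $x_0>-A\eta$ directly.

\emph{Step 4: conclusion.} Take $\varepsilon=A\eta$ and let $N\ge0$ be the
smallest number for which \eqref{eq:gap} holds. It exists by the last remark
and because there are finitely many households. By \eqref{eq:wait},
$N\le N'$. Hence $N\le9C_1(A\eta+\chi)/\vartheta\le C\chi$, and
$x_0\ge-C\chi$.
\end{proof}

\begin{lemma}\label{lem:lattice}
Every lattice economy has multipliers and processes $x,y,w$ that satisfy
\eqref{eq:system}, satisfy \eqref{eq:foc} at the lattice dates, have
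$|x|\le C\chi$, and meet the budgets
$\Ei\int e^{-\delta t+Z+\theta y+w}\dd t=X$. The same holds with prescribed
multipliers in place of the budgets.
\end{lemma}

\begin{proof}
The adapted processes $\Gamma$ with values in $[1,L]$ that are constant from
time $n$ on form a finite dimensional box. For such a process and a constant
$\bar R>0$ define
\begin{gather*}
 z_k=\frac{\Gamma_k-e^{-\delta\Delta}\E_k\Gamma_{k+1}}{1-e^{-\delta\Delta}},
 \qquad x_k=\log\max\{z_k,e^{-\bar R}\},\\
 \tilde y=\frac1D\av{\frac{x-Z}\gamma},\qquad
 \tilde w=\frac{x-Z-\theta\tilde y}\gamma,\qquad
 \zeta=\log X-\log\Ei\int e^{-\delta t+Z+\theta\tilde y+\tilde w}\dd t,\\
 y=\tilde y+\E\zeta,\qquad w=\tilde w+\zeta-\theta\,\E\zeta,\qquad
 \mu=-\gamma\zeta+\theta(\gamma-1)\E\zeta .
\end{gather*}
Substitution verifies \eqref{eq:system} and the budgets. For prescribed
$\mu$, use instead the $\zeta$ defined before \eqref{eq:agg}.

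Map $\Gamma$ to the process whose value at $t_k$ is the projection of
$\Gamma_k-\nabla w_k$ onto $[1,L]$, for $t_k\le n$. This map is continuous,
so it has a fixed point by Brouwer's theorem. At the fixed point,
$\nabla w_k>0$ implies $\Gamma_k=1$ and hence $z_k\le1$. Likewise
$\nabla w_k<0$ implies $\Gamma_k=L$ and hence $z_k\ge L$. This gives (H1).
For every bounded stopping time $\tau\ge j$,
\begin{equation}\label{eq:dp}
 \Gamma_j=\E_j\Big[\sum_{k=j}^{\tau-1}\pi_{k-j}z_k
 +e^{-\delta(t_\tau-t_j)}\Gamma_\tau\Big].
\end{equation}
For the stopping time of (H2) we have $\Gamma_\tau=1$ on $\{\tau<m\}$.
Together with $\Gamma_j\ge1$ and $z\le e^x$, this gives (H2).
Lemma~\ref{lem:bound} yields $x\ge-C\chi$ with $C$ independent of $\bar R$.
Choose $\bar R>C\chi$. The truncation is then inactive, so $z=e^x$ and
\eqref{eq:foc} holds.

For the upper bound consider $(\ell-x,-y,-w)$. This triple satisfies
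\eqref{eq:system} with $-Z$ and the multiplier $\ell-\mu$, and it satisfies
(H1). Subtract \eqref{eq:dp} from $L$, stop at the first cut or at $m$, use
$L-z\le L(e^{\ell-x}-1)$, and divide by $L$. This gives (H2), so
$\ell-x\ge-C\chi$.
\end{proof}

\subsection{Passage to Continuous Time}

We use the following standard coupling twice. Say that a filtration
$\mathbb H\subset\tilde{\mathbb F}$ is \emph{immersed} in
$\tilde{\mathbb F}$ if $\E[f\,|\,\mathcal H_\infty]$ is $\mathcal H_t$
measurable for every bounded $\tilde\F_t$ measurable $f$. Conditional
expectations of $\mathcal H_\infty$ measurable variables are then the same
in both filtrations. Take two copies of the probability space that agree on
$\mathcal H_\infty$ and are conditionally independent given it.

A martingale $M$ of the first copy remains a martingale in the joint
filtration. Indeed, let $f$ and $f'$ be bounded and known at time $t$ in the
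first and second copy. For $t'>t$,
\[
 \E[(M_{t'}-M_t)ff']=\E\big[(M_{t'}-M_t)f\,\E[f'\,|\,\mathcal H_\infty]\big]=0 .
\]
So \eqref{eq:foc} continues to hold for both copies. If the two copies of an
adapted process coincide, it is $\mathcal H_\infty$ measurable and hence, by
immersion, $\mathbb H$ adapted.

\begin{proposition}\label{prop:weak}
Under Assumption~\ref{as}, for some public filtration there is a solution
with $|x|\le C\chi$ and binding budgets. For finitely many types one may
prescribe the multipliers in place of the budgets.
\end{proposition}

\begin{proof}
\emph{Step 1: tightness.} Choose finitely valued types $\iota^n\to\iota$
almost surely, with parameters in the support, $|\log X^n|\le|\log X|$, and
$|\log h^n_{0-}|\le|\log h_{0-}|$. Apply Lemma~\ref{lem:lattice} with step
$2^{-n}$. We omit the index $n$ on parameters. Constants $C'$ may depend on
the whole law of $\iota$, but not on $n$.

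The coefficients $b,D,g,s$ of the lattice economies converge, so their cost
rates are bounded below by a positive constant for large $n$. Since
$\cosh z\le e^{z^2/2}$,
\begin{equation}\label{eq:tail}
 \Ei e^{-\delta t+\upsilon\hat Z^n_t}\le C'e^{-t/C'} .
\end{equation}
Jensen's inequality bounds the time integral of the left side away from
zero. Hence $|\zeta^n-\log X^n|\le C'$, and
\begin{equation}\label{eq:envelope}
\begin{gathered}
 |\mu^n|+|y^n_t|+|w^n_t|\le C'\big(1+|\log X^n|+t+|B^n_t|+|W^n_t|\big),\\
 e^{Z^n_t+\theta y^n_t+w^n_t}\le C'X^ne^{\upsilon\hat Z^n_t}.
\end{gathered}
\end{equation}
With prescribed multipliers take $\iota^n=\iota$. The same bounds then hold
with constants that depend on $\mu$. By \eqref{eq:fubini} and
\eqref{eq:foc},
\begin{equation}\label{eq:variation}
 \E\Big[(L-1)\int e^{-\delta t}\dd w^{n,-}\Big]
 =\E\int\delta e^{-\delta t}(1-e^{x^n})(w^n-w^n_{0-})\,\dd t\le C' .
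\end{equation}
Integration by parts now bounds $\E\int e^{-\delta t}|\dd w^n|$. By Helly's
theorem, the laws of $w^n$ and of $y^n=\av{w^n}/b$ are tight in
$L^1_{\rm loc}[0,\infty)$.

Let $\Xi^n=(\iota^n,\mu^n,W^n,B^n,y^n,w^n)$, with the walks linearly
interpolated and viewed as continuous paths. Let $\mm^n$ be the conditional
law of $\Xi^n$ given $B^n$. The laws of $\Xi^n$ are tight, and therefore so
are those of $\mm^n$. Along a subsequence, $(\Xi^n,\mm^n)$ converges in law
to some $(\Xi,\mm)$. By Skorokhod's representation we may assume almost sure
convergence.

\emph{Step 2: properties of the limit.} Let $\Xi^t$ be $\Xi$ with its paths
restricted to $[0,t]$, and let $\mm^t$ be the image of $\mm$ under this
continuous map. The following properties hold on the lattice and pass to the
limit:
\begin{enumerate}[label=(\arabic*),nosep]
\item $\mm$ is the conditional law of $\Xi$ given $\mm$, and $(B,y)$ is
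degenerate under $\mm$;
\item $(\iota,\mu)$, $W$, and $\mm$ are independent;
\item for dyadic $t$, the increments of $W$ after $t$ are independent of
$(\Xi^t,\mm)$, and those of $B$ are independent of $\mm^t$.
\end{enumerate}
By Donsker's theorem, $B$ and $W$ are Brownian motions. So the filtration
$\mathbb G$ generated by $(\mm^t)$ is public. Let $\mathbb F$ be the
associated household filtration, and let $\tilde{\mathbb F}\supset\mathbb F$
be generated by $(\Xi^t,\mm^t)$.

Extend paths by their value at $0-$ to negative times. The discounted
positive and negative variations are then lower semicontinuous under
$L^1_{\rm loc}$ convergence. Hence $\E\int e^{-\delta t}|\dd w|<\infty$, and
$w$ and $y$ have adapted c\`adl\`ag versions. The process
$x=\mu+Z+\theta y+\gamma w$ is the $L^1_{\rm loc}$ limit of $x^n$, so
$|x|\le C\chi$.

The first bound in \eqref{eq:envelope} gives uniform integrability. Testing
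against bounded continuous functions of $\mm^n$ therefore gives
$by_t=\E[w_t\,|\,\mm]$ for almost every $t$, and then for every $t$ by right
continuity. The budgets pass to the limit in the same way, after division by
$X^n$ and testing against functions of $(\iota^n,\mu^n)$. Here the integrands
are bounded in $L^2$ on bounded intervals by \eqref{eq:envelope}, and their
tails are uniformly small by \eqref{eq:tail}.

Define $\Gamma$ from $x$ in $\tilde{\mathbb F}$. For dyadic $t$ and a bounded
continuous $f\ge0$, the lattice inequality
\[
 \E\Big[f(\Xi^{n,t},\mm^{n,t})
 \Big(\int_t^\infty\delta e^{-\delta(t'-t)}e^{x^n_{t'}}\dd t'-1\Big)\Big]\ge0
\]
passes to the limit, and so does its counterpart for $L$. Approximating
other dates from above gives $1\le\Gamma\le L$. The middle expression in
\eqref{eq:variation} converges, and the left side is lower semicontinuous.
With \eqref{eq:fubini} this gives
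\[
 \E\Big[(L-1)\int e^{-\delta t}\dd w^-\Big]
 \le\E\int e^{-\delta t}(1-\Gamma)\,\dd w .
\]
Equivalently,
$\E\int e^{-\delta t}[(\Gamma-1)\dd w^++(L-\Gamma)\dd w^-]\le0$. So $x$
supports $w$ in $\tilde{\mathbb F}$.

\emph{Step 3: households do not randomize.} The filtration $\mathbb F$ is
immersed in $\tilde{\mathbb F}$. To see this, let $t$ be dyadic and condition
$\Xi^t$ on $(\iota,\mu,W,\mm)$. By (3) the increments of $W$ after $t$ can be
dropped. By (1) the remaining conditional law is a disintegration of $\mm^t$
with respect to $(\iota,\mu,W|_{[0,t]})$, so it is $\F_t$ measurable. Other
dates follow by right continuity.

Apply the coupling with $\mathbb H=\mathbb F$. The two copies share $\mu$,
$Z$, and $y$, so $x-x'=\gamma(w-w')$. Lemma~\ref{lem:compare} with
$\rho=\delta$ and the bounded process $\phi=w-w'$ gives $w=w'$. Thus $w$ is
$\mathbb F$ adapted, and $x$ supports it in $\mathbb F$.
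\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Part (i) follows from Proposition~\ref{prop:weak} and
Lemma~\ref{lem:verify}, with $R=C\chi$. If $\theta>0$ on the support, then
$\chi\le(1+1/\min\theta)\eta$, which gives the stated rate.

In case (a) the walk $B^n$ is absent. Then $\mm^n$ and $\mm$ are
deterministic and $\mathbb G$ is trivial, so the equilibrium is a mean field
equilibrium.

In the other cases, apply the coupling to the solution of
Proposition~\ref{prop:weak}, with $\mathbb H$ generated by
$(\iota,\mu,B,W)$. This filtration is immersed in $\mathbb F$ because
$(B,W)$ is an $\mathbb F$ Brownian motion. We obtain two solutions $(y,w)$
and $(y',w')$ with the same multipliers, for the public filtration
$\mathbb G\vee\mathbb G'$. It suffices to show that $w=w'$. Then $w$ is
$\mathbb H$ adapted, $y=\av w/b$ is adapted to $B$, and
Lemma~\ref{lem:verify} applies in the Brownian filtration.

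Write $\bar w=w-w'$, and similarly $\bar y$, $\bar x$, and $\bar\Gamma$.
These differences are bounded, by \eqref{eq:agg} for the first two, and
\[
 \bar x=\theta\bar y+\gamma\bar w,\qquad b\bar y=\av{\bar w}.
\]

\emph{Case (b).} The price $\Pi=\xi Y^\theta$ is public and the same for all
types. With $\omega=\Theta_2/D\in[0,1)$, the definitions of $g$ and $s$ give
\[
 \log\xi_t+\theta(gt+sB_t)=(1-\omega)\log\xi_t-\theta t\,\E[\delta/\gamma]/D .
\]
By \eqref{eq:agg} and Jensen's inequality, $\E\Pi_t$ is at most a constant
times $e^{-(1-\omega)rt}$, and the same holds for $\Pi'$. Since
$e^{-\delta t-\gamma w}=e^{\mu-x}\Pi$, Lemma~\ref{lem:compare} applies with
$\rho=\delta$ and $\phi=(e^{-\gamma w'}-e^{-\gamma w})/\gamma$. Put
$\psi(z)=(e^{\gamma z}-1-\gamma z)/\gamma$, which is positive for $z\ne0$.
Then
\[
 e^{-\delta t}(e^x-e^{x'})\phi
 =e^\mu\Pi\big(\bar w+\psi(\bar w)\big)
 +e^{\mu'}\Pi'\big(-\bar w+\psi(-\bar w)\big),
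\]
and hence
\begin{equation}\label{eq:monotone}
 \Ei\int\big[(e^{\mu-\mu'}\Pi-\Pi')\,\bar w+\Pi'\psi(-\bar w)\big]\dd t\le0 .
\end{equation}
For later use we note that this derivation allows the two solutions to have
different multipliers and different values of $\kappa_a$. Here they agree.
Averaging over types turns the first term into
$b\,\E\int\xi(Y^\theta-Y'^\theta)\bar y\,\dd t\ge0$. So
$\psi(-\bar w)=0$ and $\bar w=0$.

\emph{Case (c).} Let $\bar L\le2$, and allow $C$ to depend also on
$\min\theta$ and $\min\hat\kappa$. Then $|x|,|x'|\le C\eta$, so
$|e^x-e^{x'}-\bar x|\le C\eta|\bar x|$. Put $\rho=\min\delta$, and use the
inner product $(f,f')=\Ei\int e^{-\rho t}ff'\,\dd t$ with its norm.

We first show that $\|\bar\Gamma\|\le C\eta\|\bar x\|$. Fix $t$, and let
$\tau$ be the first later time at which $|\hat Z-\hat Z_t|=C_2\eta$. Whatever
the drift of $\hat Z$,
$\E[\tau-t\,|\,\F_t]\le(C_2\eta/\hat\kappa)^2$. For $C_2$ large,
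\eqref{eq:agg} shows that $w_\tau-w_t$ and $w'_\tau-w'_t$ are nonzero and
have the same sign. By \eqref{eq:foc}, $\bar\Gamma$ then takes both a
nonpositive and a nonnegative value in $(t,\tau]$. Stop when $\bar\Gamma$
first vanishes or changes sign to obtain
\[
 |\bar\Gamma_t|\le
 \E\Big[\int_t^\tau\delta e^{-\delta(t'-t)}|e^{x}-e^{x'}|\,\dd t'\,\Big|\,\F_t\Big].
\]
The Cauchy--Schwarz inequality gives
$\bar\Gamma_t^2\le C\eta^2\,
\E[\int_t^\infty e^{-2\delta(t'-t)}\bar x_{t'}^2\,\dd t'\,|\,\F_t]$.
Integrating against $e^{-\rho t}$ proves the claim.

Lemma~\ref{lem:compare} with $\phi=\bar w$ now yields
$(\bar x,\bar w)\le C\eta\|\bar x\|\|\bar w\|$. Divide by $\theta$ and
average over types. Since $\E(\bar y,\bar w)=b\|\bar y\|^2$,
\[
 b\|\bar y\|^2+\E\Big[\frac\gamma\theta\|\bar w\|^2\Big]
 \le C\eta\big(\|\bar y\|^2+\E\|\bar w\|^2\big).
\]
For small $\eta$ this forces $\bar w=0$, which defines $L_0$.

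\emph{Case (d).} Apply Lemma~\ref{lem:compare} with $\rho=\delta$ and
$\phi=\varphi(\bar w)$, where $\varphi(z)$ vanishes exactly when
$|z|\le\theta\|\bar y\|_\infty/\gamma$. Wherever $\phi\ne0$, the product
$(e^x-e^{x'})\phi$ is strictly positive. Hence
$|\bar w|\le\theta\|\bar y\|_\infty/\gamma$, which is the stability estimate
of \citet{Jeon}. Averaging gives $\|\bar y\|_\infty\le q\|\bar y\|_\infty$,
so $\bar y=0$ and $\bar w=0$. \qed

\subsection{Proof of Theorem~\ref{thm:multiple}}

Put $p=\theta/(2-2\theta)$, so that consistency reads
$\theta y=p(w_1+w_2)$. Take $\alpha_1=\alpha_2=0$, $\kappa_a=\kappa$, and
\[
 r=3+p,\qquad\delta_1=1,\qquad\delta_2=7+4p,\qquad
 h_{1,0-}=e^{-1},\qquad h_{2,0-}=1 .
\]
At $\kappa=0$ we have $\nu_1=-2-p$, $\nu_2=4+3p$, $\theta g=-p$,
$\hat K_1=2+p$, and $\hat K_2=5+3p$. So Assumption~\ref{as} holds for small
$\kappa$, and $\hat\kappa=\kappa b/D>0$ if $\kappa>0$. Condition
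\eqref{eq:weak} reads $\theta<2/3$.

\emph{Step 1: the remaining primitives.} Let
\[
 G(\tau)=\log\Big(1-\frac{2+3p}{5+3p}e^{-3\tau}\Big)
 -\frac p{1+p}\log\Big(1-\frac p{2+p}e^{-2\tau}\Big).
\]
Then $G(0)<\log\frac{6+3p}{10+6p}<0$, while $G(\tau)$ is positive for large
$\tau$ and tends to zero. Choose $0<\tau_1<\tau_2$ and $G_*>0$ with
$G(\tau_2)<G_*<G(\tau_1)$. Set
\[
 X_1=\tfrac12,\qquad X_2=\tfrac13e^{G_*},\qquad L_1=2,\qquad
 L_2=e^{(4+4p)\tau_2}.
\]
Parametrize multipliers by $(a,\tau)\in[-1,1]\times[0,\tau_2]$ through
\[
 \mu_1=-(2+p)a,\qquad\mu_2=\log L_2-pa-(4+4p)\tau .
\]
For small $\kappa\ge0$, Proposition~\ref{prop:weak} and the proof of case
(b) give a unique solution adapted to $B$ with these multipliers. Its
processes $x_i$ are bounded uniformly in $(\kappa,a,\tau)$. Let
$\mathcal E_i(\kappa,a,\tau)$ be the expenditure of type $i$.

\emph{Step 2: the riskless economy.} At $\kappa=0$ the solution is
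\[
 w_1=a+t+p(t-\tau)^+,\qquad w_2=-(2+p)(t-\tau)^+,\qquad
 \theta y=p\big(a+t-2(t-\tau)^+\big).
\]
Indeed, $x_1=0$, so $\Gamma_1=1$ supports the increasing path $w_1$. Also
$x_2=\log L_2-(4+4p)(\tau-t)^+$ lies in $[0,\log L_2]$, so
$\Gamma_2\in[1,L_2]$, with $\Gamma_2=L_2$ from time $\tau$ on. Integration
gives
\begin{align*}
 \mathcal E_1&=\int e^{(1+p)a-2t-p(t-\tau)^+}\dd t
 =\tfrac12e^{(1+p)a}\Big(1-\frac p{2+p}e^{-2\tau}\Big),\\
 \mathcal E_2&=\int e^{pa-3t-(2+3p)(t-\tau)^+}\dd t
 =\tfrac13e^{pa}\Big(1-\frac{2+3p}{5+3p}e^{-3\tau}\Big).
\end{align*}
For any $\kappa$, both budgets bind exactly when
\[
 I_1=\log(2\mathcal E_1)\qquad\text{and}\qquad
 I_2=\log(3\mathcal E_2)-\frac p{1+p}\log(2\mathcal E_1)-G_*
\]
vanish. At $\kappa=0$, $I_1$ is negative for $a=-1$ and positive for $a=1$.
Moreover $I_2=G(\tau)-G_*$ is negative at $\tau=0$, positive at $\tau_1$, and
negative at $\tau_2$.

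\emph{Step 3: continuity.} Let $(\kappa,a,\tau)\to(\kappa',a',\tau')$, with
all Sharpe ratios in a small interval $[0,\kappa_0]$. Averaging
\eqref{eq:monotone} over the two types gives
\[
 b\,\E\int\xi'(Y^\theta-Y'^\theta)\bar y\,\dd t+\E\int\Pi'\psi(-\bar w)\,\dd t
 \le\E\int|e^{\mu-\mu'}\xi-\xi'|\,Y^\theta|\bar w|\,\dd t .
\]
By \eqref{eq:agg}, for $\kappa_0$ small, each of $\xi Y^\theta$,
$\xi'Y^\theta$, and $\xi c_i$ is at most a fixed multiple of
$e^{-t+|B_t|}$. Likewise $|y|$ and $|\bar w|$ are at most a fixed multiple of
$1+t+|B_t|$. So the right side tends to zero by dominated convergence. Both
terms on the left are nonnegative, and hence $\bar w\to0$ in measure on
bounded time intervals. By dominated convergence again, the expenditures are
jointly continuous in $(\kappa,a,\tau)$.

\emph{Step 4: two equilibria.} The strict signs of Step 2 persist for small
$\kappa>0$. The Poincar\'e--Miranda theorem gives a zero of $(I_1,I_2)$ in
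$[-1,1]\times[0,\tau_1]$ and another in $[-1,1]\times[\tau_1,\tau_2]$. By
Lemma~\ref{lem:verify}, both are mean field equilibria that satisfy
\eqref{eq:tube}.

Suppose their benchmarks coincided along a sequence $\kappa\to0$. Along a
subsequence the two zeros converge to zeros of the riskless system. By Step
3 these have the same benchmark, so by Step 2 they have the same $\tau$,
which must be $\tau_1$. But $I_2>0$ at $\tau_1$. Hence the benchmarks differ
for all small $\kappa>0$. \qed

\end{document}
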